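\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Quadratic Iteration Lower Bounds for Safeguarded Two-level ADMM on Planar AC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the two-level ADMM of Sun and Sun for AC optimal power flow (OPF) scales with the partition. We consider shunt-free networks with bounded degrees and admittance ratios, a flat start, safeguarded multipliers, and exact regional solves. For every such network and every partition, we construct a feasible, lightly loaded instance on which the algorithm needs $\Omega(\mu^{-2})$ iterations to halve the consensus mismatch, where $\mu$ is the smallest nonzero singular value of the Kron-reduced admittance matrix. The order is attained on this class of instances. On every planar network of this kind the bound is $\Omega(d^2)$, where $d$ is the number of boundary buses. On a square mesh with $n$ buses, the iteration count times the size of the largest region is $\Omega(n^2)$ whenever no region holds more than half of the buses. A second bound holds at explicit load levels and for local descent solvers. It has the same order when the inner loops are restarted, and loses a factor depending on the multiplier safeguard when they are warm-started.
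\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, optimal power flow, ADMM, lower bounds, Kron reduction, planar graphs.
\end{IEEEkeywords}

\section{Introduction}
Dividing a power grid into more regions makes each regional optimal power flow (OPF) problem cheaper. This saves time only if the number of coordination rounds grows more slowly than the regions shrink. The two-level alternating direction method of multipliers (ADMM) of Sun and Sun \cite{SS} is a natural method for which to examine this balance. It has a complexity guarantee for nonconvex AC OPF, and their experiments on two large networks show iteration counts that do not grow as the partition is refined. One might hope to improve the guarantee to a rate independent of the partition, at least on easy instances.

In this paper, we show that there is no such rate. Under the assumptions stated below, a slow instance exists for every planar network and every partition with many tie-lines.

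\subsection{Literature Review}
The analysis in \cite{SS,SS2} gives $\mathcal O(\epsilon^{-4})$ iterations for an $\epsilon$-stationary point, and $\mathcal O(\epsilon^{-3})$ when the multiplier estimates stay bounded. Related bounds appear in \cite{SS3}. The constants in \cite{SS} contain no explicit measure of how well the network is connected. The influence of topology and partitioning on distributed OPF has been studied experimentally. Peng and Low \cite{PL} found the diameter to matter more than the size. Guo, Hug and Tonguz \cite{GHT} observed little growth with the number of regions, and Murray et al.\ \cite{Mur} compared partitioning methods. Lower bounds in decentralized optimization \cite{Sca,SH} cover wide classes of algorithms, but use specially built objectives on selected graphs. Our bounds concern one algorithm, and hold for the power flow equations on a prescribed network and partition.

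Several of our tools are known. The angle between two subspaces determines the rate of alternating projections \cite{KW} and of Douglas--Rachford splitting \cite{Bau}. Domain decomposition without a coarse space slows down as subdomains are added \cite{TW}. Spielman and Teng \cite{ST} bounded the spectral gap of planar graphs by circle packing, and Lin and Zhao \cite{LZ} obtained the analogue for Steklov eigenvalues, which is the form we need. The closest use of such bounds in power systems is by Khanpour and Talkington \cite{KT}, who deduce ill-conditioning of the susceptance matrix from grid topology in order to limit quantum power flow solvers. We are not aware of an earlier iteration lower bound for a distributed AC OPF method that holds for all planar topologies and partitions.

\subsection{Contribution}
We identify the quantity that controls the algorithm at light load: the inverse \emph{square} of the gap $\mu$ of the admittance matrix reduced to the boundary buses. Theorem \ref{thm:light} gives matching lower and upper bounds for exact regional solves and safeguarded multipliers. The lower bound allows any initial penalty, any inner stopping rule, and warm or cold starts. Theorem \ref{thm:finite} gives a lower bound without linearization, for geometrically growing penalties and the descent oracle of \cite{SS}. Theorem \ref{thm:planar} bounds $\mu$ on planar networks. It follows that on a square mesh cut into equal squares, the growth in the worst-case iteration count cancels, in order of magnitude, the reduction in region size. All results assume a flat start and no shunts, and the hard loads depend on the partition.

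\subsection{Notation and Organization}
We identify $\C^m$ with $\mathbb R^{2m}$ and write $\mathbf j=\sqrt{-1}$. A star denotes the conjugate transpose, a dagger the pseudoinverse, and $\one$ a vector of ones. Unmarked norms are Euclidean, and $P_V$ is the orthogonal projector onto a subspace $V$.

Section \ref{sec:back} recalls the model and the algorithm. Section \ref{sec:inst} constructs the instances. Section \ref{sec:main} states the iteration bounds, Section \ref{sec:planar} applies them to planar networks, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:back}
\subsection{Distributed AC OPF Formulation}
Let $(\mathcal N,\mathcal E)$ be a connected network with $n$ buses and series admittances $a_{ij}=a_{ji}$.

\begin{assumption}\label{as}
There are no shunts, so $(Yv)_i=\sum_j a_{ij}(v_i-v_j)$. Every line has $\operatorname{Re}a_{ij}\ge0\ge\operatorname{Im}a_{ij}$ and $|a_{ij}|\ge1$. Every bus has $\sum_j|a_{ij}|\le D$.
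\end{assumption}

This assumption is in force throughout. The condition $|a_{ij}|\ge1$ fixes the unit of power, and $D$ is bounded when the degrees and admittance ratios are. Lines may have different resistance-to-reactance ratios.

The buses are partitioned into $R\ge2$ regions $\mathcal R_l$. Let $\Gamma$ be the set of endpoints of tie-lines, and let $d=|\Gamma|$. Buses in $\Gamma$ are \emph{boundary} buses, and the others are \emph{interior}. The number of tie-lines lies between $d/2$ and $Dd/2$.

As in \cite{SS}, region $l$ holds its generator outputs and a voltage vector $v^l$ on $\mathcal R_l$ and the adjacent outside buses. Its constraints are the operating limits and the requirement that $v_i^l(Yv^l)_i^*$ equal the net injection at each $i\in\mathcal R_l$. Let $x\in\X$ collect these variables and constraints. Let $Ax\in\C^m$ list all regional copies of boundary voltages. The matrix $J$, which is $-B$ in \cite{SS}, replicates a global copy $\bar x\in\C^\Gamma$ in the same pattern. The problem is
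\begin{equation}\label{eq:opf}
\min_{x\in\X,\ \bar x\in\bar\X}\ c(x)\quad\text{s.t.}\quad r:=Ax-J\bar x=0,
\end{equation}
where $\bar\X$ is the hypercube given by the upper voltage limit. Each boundary bus has between $2$ and $D+1$ copies, so
\begin{equation}\label{eq:J}
2\|\bar x\|^2\le\|J\bar x\|^2\le(D+1)\|\bar x\|^2.
\end{equation}
We call $\|r\|$ the \emph{mismatch}. An $\epsilon$-stationary point in the sense of \cite{SS} has mismatch at most $\epsilon$, so a lower bound on the mismatch also excludes stationarity.

\subsection{Two-level ADMM}
The $k$-th inner loop has an outer multiplier $\lambda_k$, an outer penalty $\beta_k$, and an inner penalty $\rho=2\beta_k$. It keeps a slack $z$, and its inner multiplier always equals $-\lambda_k-\beta_kz$. Eliminating that multiplier and writing $u=u_k=\lambda_k/\beta_k$, an inner iteration of \cite[Algorithm 1]{SS} becomes
\begin{subequations}\label{eq:it}
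\begin{align}
x^+&\in\arg\min_{x\in\X}\ \frac{c(x)}{\beta_k}+\Big\|Ax-J\bar x-\frac{u-z}2\Big\|^2,\label{eq:x}\\
\bar x^+&=\arg\min_{\bar x\in\bar\X}\ \Big\|Ax^+-J\bar x-\frac{u-z}2\Big\|^2,\label{eq:xb}\\
z^+&=(z-2r^+)/3.\label{eq:z}
\end{align}
\end{subequations}
Each loop performs at least one iteration. The superscript $t$ counts inner iterations over all loops, and $z_k$ is the slack at the end of loop $k$. For $\gamma>1$ and $\theta\in[0,1)$, the outer rules of \cite{SS,SS2} are as follows.
\begin{itemize}
\item[(G)] $\lambda_{k+1}$ is the projection of $\lambda_k+\beta_kz_k$ onto a safeguard box, and $\beta_{k+1}=\gamma\beta_k$. The complexity theorem of \cite{SS} uses this rule. For it we set $\theta=0$.
\item[(A)] As in (G), except that $\beta_{k+1}=\beta_k$ if $\|z_k\|\le\theta\|z_{k-1}\|$.
\item[(U)] There is no safeguard. According to a threshold test, $(\lambda_{k+1},\beta_{k+1})$ is $(\lambda_k+\beta_kz_k,\beta_k)$ or $(\lambda_k,\gamma\beta_k)$.
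\end{itemize}
The box either is $\{0\}$ or contains $0$ in its interior, and $M$ is the largest norm in it. The run begins with $\lambda_1=0$ and the \emph{flat start} $\bar x=\one$, $z=0$. A later loop is \emph{warm} if it keeps $(x,\bar x,z)$, and \emph{cold} if it returns to the initial values of these variables.

\section{A Spectral Gap and a Family of Instances}\label{sec:inst}
\subsection{The Gap of the Reduced Network}
Given copies $\xi\in\C^m$, extend them within each region so that the current injection vanishes at interior buses. Let $(K\xi)_i$ be the resulting current injection at $i\in\Gamma$, computed by the region that owns $i$. Then $S=KJ$ is the Schur complement of $Y$ on $\Gamma$, known as its Kron reduction \cite{DB}.

\begin{definition}
The \emph{gap} $\mu$ is the smallest nonzero singular value of $S$. With $U=\ker K$ and $V=\operatorname{Im}J$, let
\[
\sigma=\min\{\operatorname{dist}(\xi,U):\ \xi\in V,\ \xi\perp\one,\ \|\xi\|=1\}.
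\]
\end{definition}

We also use $Q(v)=\sum_{ij\in\mathcal E}|a_{ij}||v_i-v_j|^2$ and the Steklov eigenvalue
\[
\nu=\min\{Q(v):\ v_\Gamma\perp\one,\ \|v_\Gamma\|=1\}.
\]

\begin{lemma}\label{lem:basic}
The map $K$ is well defined and onto, and $\|K\|\le3D$. The kernels of $S$ and $S^*$ consist of the constant vectors. Moreover, $\nu/\sqrt2\le\mu\le\sqrt2\,\nu$.
\end{lemma}

A \emph{pattern} is a nonzero $f\in\C^\Gamma$ with $\sum_if_i=0$ and $\|f\|\le D$. Let $W$ be the $\Gamma\times\Gamma$ matrix with entries $a_{ij}$ on tie-lines and zero elsewhere.

\begin{lemma}\label{lem:pattern}
If $\mu\le1/(12D)$, there are unit vectors $\phi,h\in\C^\Gamma$ such that $f=Wh$ is a pattern and
\begin{equation}\label{eq:pattern}
\|S^*\phi\|\le\mu,\qquad \phi^*f\ge1/2.
\end{equation}
For every value of $\mu$,
\begin{equation}\label{eq:sigma}
\mu/(5D^{3/2})\le\sigma\le12D\mu.
\end{equation}
\end{lemma}

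This lemma is the source of the lower bounds. The regions can produce the currents $Wh$ by shifting their copies of outside voltages by $-h$, a change of norm at most $\sqrt D$. By \eqref{eq:pattern}, producing the same currents with consistent voltages takes a change of norm at least $1/(2\mu)$. The iterates must therefore travel far while being driven by a small mismatch.

\subsection{The Instances}
Let $\zeta$ be the least constant with $\|Y^\dagger I\|_\infty\le\zeta\|I\|_\infty$ for all zero-sum $I$ supported on $\Gamma$. For a pattern $f$, put
\[
\tau_0=\min\Big\{\frac1{10},\ \frac{0.9\mu}{\|f\|_\infty},\ \frac1{200D\zeta\|f\|_\infty}\Big\}.
\]

\begin{definition}
For $0<\tau\le\tau_0$, the instance $\mathcal P(f,\tau)$ has zero injection at interior buses. Bus $i\in\Gamma$ has a fixed net injection $\tau f_i^*$ and a generator with output $g_i=p_i^g+\mathbf jq_i^g$, where
\[
0\le p^g_i\le g_{\max},\quad|q^g_i|\le g_{\max},\quad g_{\max}=\frac{\tau^2}{20\tau_0\sqrt d}.
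\]
The costs are arbitrary smooth nondecreasing functions of $p_i^g$ that vanish at zero. All regional voltages and copies have magnitude in $[0.9,1.1]$. Line limits are too large to bind.
\end{definition}

\begin{lemma}\label{lem:feas}
Every $\mathcal P(f,\tau)$ has a feasible point with $\|v-\one\|_\infty\le0.01$. Also, $\tau_0\ge1/(300D^2nd)$.
\end{lemma}

For the pattern of Lemma \ref{lem:pattern}, define $x^\flat$ as follows. All generator outputs are zero, each region's own voltages equal $1$, and its copy of an outside bus $j$ equals $1-\tau h_j$. The current at $i\in\Gamma$ is then $\tau(Wh)_i=\tau f_i$. Hence
\begin{equation}\label{eq:flat}
x^\flat\in\X,\qquad c(x^\flat)=0,\qquad\|Ax^\flat-\one\|\le\sqrt D\,\tau.
\end{equation}

\section{Iteration Bounds and Related Issues}\label{sec:main}
\subsection{The Rate at Light Load}
Let $\epsilon_0=\min_{x\in\X}\|Ax-\one\|$ be the least mismatch possible at the flat start.

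\begin{theorem}[Light Load]\label{thm:light}
Fix the network, the partition, $\beta_1$, $\gamma$, $\theta$, and the safeguard box. Suppose \eqref{eq:x} is solved globally.
\begin{enumerate}
\item There is a pattern $f$ such that, for all sufficiently small $\tau$, every run on $\mathcal P(f,\tau)$ under rule (G) or (A) satisfies
\begin{equation}\label{eq:low}
\|r^t\|>\frac{\epsilon_0}2\quad\text{for }1\le t\le\frac{(1-\theta)(1-1/\gamma)}{40\,\sigma^2}.
\end{equation}
Under rule (U), the same inequality holds for $1\le t\le1/(5\sigma)$. The threshold on $\tau$ does not depend on the costs, the inner stopping rule, or the choice of warm and cold loops.
\item For every pattern $f$, every $\delta\in(0,1)$, and all sufficiently small $\tau$, the first inner loop, if allowed to continue, has $\|r^t\|\le\delta\epsilon_0$ at $t=\lceil10\sigma^{-2}\ln(2/\delta)\rceil$.
\end{enumerate}
\end{theorem}

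By \eqref{eq:sigma}, with $D,\gamma,\theta$ fixed and the best inner stopping rule, the worst-case number of iterations needed to halve the mismatch on this family is $\Theta(\mu^{-2})$ under both safeguarded rules. Part 1 remains true if a scalar inner penalty $\rho\ge\beta_k$ is chosen anew in each iteration, as in the heuristic TL-1 of \cite{SS}. It does not cover their heuristics with a separate penalty for each constraint.

\subsection{A Bound at Explicit Load Levels}
The next result needs no limit in $\tau$ and no global solves.

\begin{theorem}[Finite Load]\label{thm:finite}
Suppose $\mu\le1/(12D)$. Let $f$ be as in Lemma \ref{lem:pattern} and let $0<\tau\le\tau_0$. Run rule (G) on $\mathcal P(f,\tau)$ with initial point $x^\flat$. In place of \eqref{eq:x}, allow any $x^+\in\X$ whose subproblem value is no larger than that of $x$. If $\|r^t\|\le\tau/(20D)$, then
\begin{equation}\label{eq:finite}
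t\ge\frac1{50D\,\Psi^2\mu^2}.
\end{equation}
Here $\Psi=\gamma/(\gamma-1)$ if all loops are cold. If all loops after the first are warm, then
\[
\Psi=C_\gamma\min\big\{(1+\hat M)^\alpha,\ \ \Theta_t\,(1+\ln(1+\hat M))\big\},
\]
where $C_\gamma$ depends only on $\gamma$, $\Theta_t=\max\{1,\max_{s\le t}\|r^s\|/\tau\}$, and
\[
\hat M=\frac M{\beta_1\tau},\qquad\alpha=\frac{\ln(1+2/\gamma)}{\ln(\gamma+2)}.
\]
\end{theorem}

Four comments explain the scope of this result.
\begin{enumerate}
\item By \eqref{eq:flat}, the target mismatch is below the initial one by a factor of at most $20D^{3/2}$. With global solves the initial $x$ plays no role, so the ordinary flat start is covered.
\item Warm starts lose only a constant when $M\le\beta_1\tau$. They lose a squared logarithm when the mismatch stays $\mathcal O(\tau)$. In general they lose $(1+\hat M)^{2\alpha}$, where $\alpha<0.14$ for the value $\gamma=6$ used in \cite{SS}. This last bound can be vacuous for very large $\hat M$.
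\item Spare real generating capacity does not remove the obstruction. Raise the upper limits on $p_i^g$ arbitrarily and take $c=\sum_i(p_i^g)^2$. The optimal cost is at most $(\tau/\tau_0)^2\tau^2/400$. Bound \eqref{eq:finite} still holds for any iterate that meets the mismatch target and has cost at most $\tau^2/400$, because the proof uses the upper limits only through $\|g\|\le\tau/14$ at that iterate.
\item On a uniform square mesh with single-bus regions, the pattern can be chosen with $\tau_0=\Theta(n^{-1/2})$, and $\mu=\Theta(1/n)$. At $\tau=\tau_0$ and $\epsilon=\tau/(20D)$, the cold bound is $\Omega(n^2)=\Omega(\epsilon^{-4})$. This is the exponent of \cite[Theorem 2]{SS}. However, cold restarts from our infeasible point do not satisfy that theorem's hypothesis on initial Lagrangian values.
\end{enumerate}

\section{Consequences for Planar Networks}\label{sec:planar}
In this section, implied constants depend only on $D$, $\gamma$ and $\theta$.

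\subsection{Bounds on the Gap}
\begin{theorem}[Planar Gaps]\label{thm:planar}
\mbox{}
\begin{enumerate}
\item For every partition of a planar network, $\mu\le12D/d$. If the network can be drawn with at most $\kappa$ crossings on each line, then $\mu\le46(\kappa+1)D/d$.
\item For every partition of the $\sqrt n\times\sqrt n$ mesh whose largest region has $b\le n/2$ buses, $\mu\le48D\sqrt b/n$. For $R$ equal square regions, $\mu=\Theta((nR)^{-1/2})$.
\item For a path cut into $R\ge3$ equal segments, $\mu=\mathcal O(1/(nR))$.
\end{enumerate}
\end{theorem}

Part 1 adapts the argument of \cite{ST,LZ}. Combining the theorem with Theorem \ref{thm:light} and \eqref{eq:sigma} gives our main conclusion.

\begin{corollary}\label{cor}
Consider rule (G) or (A) with global regional solves, a flat start, and any fixed $\beta_1$ and safeguard box. For each network and partition below, there is a feasible AC OPF instance on which halving the mismatch takes
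\begin{enumerate}
\item $\Omega(d^2)$ iterations, for any planar network and any partition;
\item $\Omega(n^2/b)$ iterations, for the square mesh and any partition with $b\le n/2$;
\item $\Omega(n^2R^2)$ iterations, for a path cut into $R\ge3$ equal segments.
\end{enumerate}
For the mesh with equal square regions, the first two bounds are both of order $nR$, and Theorem \ref{thm:light}(2) attains this order.
\end{corollary}

\subsection{Parallel Running Time}
Give each region its own processor and let communication be free. Charge each regional solve a time proportional to its number of buses. By Corollary \ref{cor}, the worst-case time on the mesh is $\Omega(n^2)$ for every partition with $b\le n/2$. For equal squares it is $\Theta(n^2)$ on our light-load family, whether there are $4$ regions or $n$. On a path the bound is $\Omega(n^3R)$, which grows with the number of processors. For comparison, nested dissection factors a planar positive definite system in $\mathcal O(n^{3/2})$ operations on one processor \cite{LRT}.

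\subsection{Relation to Reported Experiments}
These bounds do not contradict the tables in \cite{SS}. Our loads are chosen adversarially, and our constants are weak when admittances vary widely. The stopping tolerance in those experiments also grows as the square root of the number of coupling constraints. By \eqref{eq:flat}, the pair $(x^\flat,\one)$ passes such a test once $d$ is large, although its global voltage profile transfers no power. Stable iteration counts under this test therefore need not mean that transfers between distant regions have converged.

\section{Conclusion}\label{sec:conc}
On shunt-free planar networks with bounded degrees and admittance ratios, the safeguarded two-level ADMM with exact solves and a flat start needs, in the worst case, a number of iterations at least quadratic in the number of tie-lines. No choice of initial penalty or inner stopping rule avoids this. Two questions remain open here: whether the warm-start loss in Theorem \ref{thm:finite} is necessary, and whether rule (U), for which we prove only a linear bound, is faster in the worst case. Methods that weight tie-line voltage differences separately \cite{Ers} or add a coarse correction \cite{TW} lie outside our analysis, and are natural candidates for better scaling.

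\begin{thebibliography}{99}
\bibitem{SS} K. Sun and X. A. Sun, ``A two-level ADMM algorithm for AC OPF with global convergence guarantees,'' \emph{IEEE Trans. Power Syst.}, 2021, arXiv:2008.12139.
\bibitem{SS2} K. Sun and X. A. Sun, ``A two-level distributed algorithm for nonconvex constrained optimization,'' arXiv:1902.07654.
\bibitem{SS3} K. Sun and X. A. Sun, ``Dual descent ALM and ADMM,'' arXiv:2109.13214.
\bibitem{PL} Q. Peng and S. H. Low, ``Distributed optimal power flow algorithm for balanced radial distribution networks,'' arXiv:1404.0700.
\bibitem{GHT} J. Guo, G. Hug, and O. Tonguz, ``Enabling distributed optimization in large-scale power systems,'' arXiv:1605.09785.
\bibitem{Mur} A. Murray, M. Kyesswa, P. Schmurr, H. K. \c{C}akmak, and V. Hagenmeyer, ``A comparison of partitioning strategies in AC optimal power flow,'' arXiv:1911.11516.
\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' arXiv:1806.00291.
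\bibitem{SH} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' arXiv:1804.02729.
\bibitem{KW} S. Kayalar and H. L. Weinert, ``Error bounds for the method of alternating projections,'' \emph{Math. Control Signals Systems}, 1988.
\bibitem{Bau} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, ``The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle,'' \emph{J. Approx. Theory}, 2014.
\bibitem{TW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\bibitem{ST} D. A. Spielman and S.-H. Teng, ``Spectral partitioning works: Planar graphs and finite element meshes,'' \emph{Linear Algebra Appl.}, 2007.
\bibitem{LZ} H. Lin and D. Zhao, ``The first Steklov eigenvalue of planar graphs and beyond,'' preprint, 2024.
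\bibitem{KT} C. Khanpour and S. Talkington, ``Proving the limits of quantum power flow,'' arXiv:2607.19263.
\bibitem{DB} F. D\"orfler and F. Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, 2013.
\bibitem{LRT} R. J. Lipton, D. J. Rose, and R. E. Tarjan, ``Generalized nested dissection,'' \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{Ers} T. Erseghe, ``A distributed approach to the OPF problem,'' \emph{EURASIP J. Adv. Signal Process.}, 2015.
\bibitem{BZ} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, 2016.
\bibitem{BL} B. Bollob\'as and I. Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, 1991.
\end{thebibliography}

\section*{Appendix}
\subsection{Proof of Lemma \ref{lem:basic}}
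\begin{proof}
We have $w^*Yv=\sum_{ij\in\mathcal E}a_{ij}(w_i-w_j)^*(v_i-v_j)$ and $\operatorname{Re}(e^{\mathbf j\pi/4}a_{ij})\ge|a_{ij}|/\sqrt2$. Therefore
\begin{equation}\label{eq:sector}
Q(v)\le\sqrt2\,|v^*Yv|,\qquad|w^*Yv|^2\le Q(w)Q(v).
\end{equation}
Also $Q(v)\le2D\|v\|^2$. By connectivity, $\ker Y$ consists of the constants and every proper principal submatrix of $Y$ is invertible. Thus $K$ is well defined and $\ker S$ consists of the constants. Since $S$ is complex symmetric, so does $\ker S^*$. To produce any prescribed currents, set the outside copies to zero and invert the principal submatrix of each region. Hence $K$ is onto.

Let $Q_l$ be the part of $Q$ on lines that meet $\mathcal R_l$. Inequalities \eqref{eq:sector} also hold for the forms restricted to these lines. Let $v$ be the extension of the copies $\xi^l$ that defines $K$, and let $v^0$ be their extension by zero. The vector $v-v^0$ is supported where the current of $v$ vanishes. Hence $Q_l(v)\le\sqrt{2Q_l(v^0)Q_l(v)}$, and so $Q_l(v)\le4D\|\xi^l\|^2$. For $w$ supported on $\Gamma\cap\mathcal R_l$,
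\[
|w^*K\xi|^2\le Q_l(w)Q_l(v)\le8D^2\|w\|^2\|\xi^l\|^2.
\]
As $K$ is block diagonal, $\|K\|\le3D$.

Choose a unit $\psi_\Gamma\perp\one$ with $\|S\psi_\Gamma\|=\mu$, and extend it with zero interior currents. Then
\begin{equation}\label{eq:psi}
\nu\le Q(\psi)\le\sqrt2\,|\psi_\Gamma^*S\psi_\Gamma|\le\sqrt2\,\mu.
\end{equation}
Conversely, let $w$ attain $\nu$, and let $v$ extend $S^\dagger w_\Gamma$ with zero interior currents. Then $w^*Yv=1$ and $Q(v)\le\sqrt2/\mu$. So \eqref{eq:sector} gives $1\le\sqrt2\,\nu/\mu$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pattern}}
\begin{proof}
Suppose $\mu\le1/(12D)$. Conjugate the entries of $\psi_\Gamma$ from \eqref{eq:psi}, and add the constant vector for which the result $\phi'$ minimizes $\|W^*\phi'\|$. Then
\[
\|\phi'\|\ge1,\qquad\|S^*\phi'\|=\mu,\qquad\one^*WW^*\phi'=0.
\]
With sums taken over the tie-lines at $j\in\Gamma$,
\[
(W^*\phi')_j=\Big(\sum_ia_{ij}^*\Big)\phi'_j+\sum_ia_{ij}^*(\phi'_i-\phi'_j).
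\]
The first coefficient has modulus at least $1$, because its terms lie in one quadrant. By Cauchy--Schwarz and \eqref{eq:psi}, the second terms form a vector of squared norm at most $2DQ(\psi)\le2\sqrt2D\mu<1/4$. Hence $\|W^*\phi'\|\ge\|\phi'\|/2$.

Put $\phi=\phi'/\|\phi'\|$ and $h=W^*\phi/\|W^*\phi\|$. Then $f=Wh$ has zero sum, $\|f\|\le\|W\|\le D$, and $\phi^*f=\|W^*\phi\|\ge1/2$. This proves \eqref{eq:pattern}.

Let $\xi^\flat$ equal $-h_j$ on outside copies of each bus $j$, and zero on the owners' copies. Then $K\xi^\flat=f$ and $\|\xi^\flat\|\le\sqrt D$. Choose $v$ with $Sv=f$ and $Jv\perp\one$. By \eqref{eq:pattern}, $\|v\|\ge1/(2\mu)$. Since $Jv-\xi^\flat\in U$, \eqref{eq:J} gives $\sigma\le\sqrt{2D}\,\mu\le12D\mu$. If instead $\mu>1/(12D)$, then $\sigma\le1<12D\mu$.

Finally, let $\xi=Jv\perp\one$ be a unit vector. By \eqref{eq:J}, $v$ is at distance at least $(D+1)^{-1/2}$ from the constants. Thus
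\[
3D\operatorname{dist}(\xi,U)\ge\|Sv\|\ge\mu/\sqrt{D+1},
\]
which gives the lower bound in \eqref{eq:sigma}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:feas}}
\begin{proof}
We use a fixed-point form of the power flow equations, as in \cite{BZ}, with the losses shared equally. Let $\delta=\tau/(100D\tau_0)\le0.01$. For $\|v-\one\|_\infty\le\delta$, define
\[
g=-\frac{\sum_{i\in\Gamma}\tau f_i^*/v_i}{\sum_{i\in\Gamma}1/v_i},\qquad I_i=\frac{\tau f_i+g^*}{v_i^*}\quad(i\in\Gamma),
\]
and put $I_i=0$ elsewhere. Then $\sum_iI_i=0$. Since $f$ has zero sum, $1/v_i$ can be replaced by $1/v_i-1$ in the numerator of $g$. It follows that
\[
|g|\le2\delta\tau\|f\|_1/d\le g_{\max},\qquad\|I\|_\infty\le2\tau\|f\|_\infty.
\]
The definition of $\tau_0$ gives $\|Y^\dagger I\|_\infty\le\delta$. By Brouwer's theorem, $v\mapsto\one+Y^\dagger I$ has a fixed point. There $Yv=I$, so bus $i\in\Gamma$ injects $\tau f_i^*+g$. Summing the injections gives $d\,g=\sum_{ij\in\mathcal E}a_{ij}^*|v_i-v_j|^2$. Hence $\operatorname{Re}g\ge0$, and the point is feasible.

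For any $v$, let $\omega=\max_{i,j}|v_i-v_j|$. Summing along a path gives $\omega^2\le nQ(v)$. Thus $\nu\ge1/(nd)$ and $\mu\ge1/(\sqrt2nd)$. For $v=Y^\dagger I$ with $I$ of zero sum and supported on $\Gamma$, we have $\|v\|_\infty\le\omega$ and, by \eqref{eq:sector}, $Q(v)\le\sqrt2\,d\,\omega\|I\|_\infty$. Thus $\zeta\le\sqrt2nd$. The bound on $\tau_0$ follows from $\|f\|_\infty\le D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:light}}
We first record two facts that are also used for Theorem \ref{thm:finite}. For $x\in\X$, interior buses have zero power and nonzero voltage, hence zero current. Writing $v_i$ for the owner's copy,
\begin{equation}\label{eq:cur}
(KAx)_i=(\tau f_i+g_i^*)/v_i^*,\qquad i\in\Gamma.
\end{equation}
The second fact is the descent property of \cite{SS2} in scaled form. Let
\[
E=c(x)/\beta_k+\tfrac12\|r-u\|^2+\tfrac12\|r+z\|^2\ge0.
\]
As a function of $(x,\bar x)$, $E$ differs from the objective in \eqref{eq:x} by a constant. So the $x$-update does not increase $E$, and \eqref{eq:xb} decreases it by at least $\|J(\bar x^+-\bar x)\|^2$. Step \eqref{eq:z} divides $r^++z$ by three, which decreases $E$ by $\|z^+-z\|^2$. Hence
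\begin{equation}\label{eq:desc}
E-E^+\ge\|J(\bar x^+-\bar x)\|^2+\|z^+-z\|^2.
\end{equation}

\begin{proof}
\emph{Step 1: the limit of a regional solve.} Let $\Pi$ be the projection onto $\mathcal A=\{\xi:K\xi=f\}$. Suppose $\tau\to0$ and $\omega_\tau\to\omega$. Let $x_\tau$ minimize over $\X$ the sum of $\|Ax-\one-\tau\omega_\tau\|^2$ and any function of the generator outputs. We claim that
\[
\xi_\tau:=(Ax_\tau-\one)/\tau\to\Pi\omega.
\]

Hold the outputs at their values in $x_\tau$. With $Ax=\one+\tau\xi$, equation \eqref{eq:cur} reads $K\xi=F_\tau(\xi)$. Since $g=\mathcal O(\tau^2)$, the continuous maps $F_\tau$ converge to $f$ uniformly on bounded sets. By Brouwer's theorem on the unit ball about $\Pi\omega$, the map
\[
\xi\mapsto\Pi\omega+K^\dagger(F_\tau(\xi)-f)
\]
has a fixed point $\xi'_\tau=\Pi\omega+o(1)$. As $K$ is onto, this point solves $K\xi=F_\tau(\xi)$. Its voltages are $1+\mathcal O(\tau)$, so it defines a point of $\X$ with the same outputs as $x_\tau$. Optimality gives $\|\xi_\tau-\omega_\tau\|\le\|\Pi\omega-\omega\|+o(1)$. Thus $\xi_\tau$ is bounded, and each of its limit points lies in $\mathcal A$ and must equal $\Pi\omega$. This proves the claim. In particular, $\epsilon_0/\tau\to\|\Pi0\|>0$.

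\emph{Step 2: the limit of a run.} Fix a horizon $T$ and any sequence of runs with $\tau\to0$. During $T$ iterations there are finitely many ways to end loops, select branches of the outer rule, and choose warm or cold starts. Pass to a subsequence on which these decisions agree.

By Step 1 and induction, the vectors $(Ax-\one)/\tau$, $(J\bar x-\one)/\tau$, $r/\tau$, $z/\tau$ and $u/\tau$ converge at each of these iterations. The hypercube $\bar\X$ is inactive for small $\tau$. So is the safeguard, unless it is $\{0\}$, in which case $u=0$. Call the limits $\xi,\eta,r,z,u$. Inductively $z,u\in V^\perp$, and
\begin{equation}\label{eq:lin}
\begin{aligned}
\xi^+&=\Pi\big(\eta+(u-z)/2\big),&\eta^+&=P_V\xi^+,\\
r^+&=\xi^+-\eta^+,&z^+&=(z-2r^+)/3.
\end{aligned}
\end{equation}
An outer update replaces $u$ by $(u+z)/\gamma$, $u+z$, $u/\gamma$ or $0$, according to the rule and branch. Whenever (A) keeps the penalty, $\|z_k\|\le\theta\|z_{k-1}\|$ holds in the limit. It now suffices to prove both parts, with a strict margin, for every such limit run.

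\emph{Step 3: the lower bound.} We may assume $\sigma^2\le1/20$, since otherwise part 1 is vacuous. Let $e_1$ attain the minimum that defines $\sigma$. Then $P_VP_{U^\perp}e_1=\sigma^2e_1$. So the unit vector $e_0=P_{U^\perp}e_1/\sigma$ has the form
\[
e_0=\sigma e_1+\chi e_2,\qquad\chi=\sqrt{1-\sigma^2},
\]
with $e_2\in V^\perp$ a unit vector. On the span of $e_1$ and $e_2$ we have $P_{U^\perp}=e_0e_0^*$.

Take $f=Ke_1/3$, which is a pattern by Lemma \ref{lem:basic}. Multiply all limit variables by three. Then $\mathcal A=e_1+U$ and $\|\Pi0\|=\sigma$. The recursion keeps $\eta=(1-p)e_1$ with $p$ real. It keeps $r,z,u$ real multiples of $e_2$, which we treat as scalars. With $q=(u-z)/2$, \eqref{eq:lin} becomes
\begin{equation}\label{eq:scalar}
p^+=p-\sigma^2p+\sigma\chi q,\qquad r^+=\sigma\chi p+\sigma^2q.
\end{equation}
A flat start sets $p=1$ and $z=0$.

Suppose all values of $|z|$ so far are at most $Z$. We claim that $|u|\le\Lambda Z$, where
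\[
\Lambda=\frac2{(1-\theta)(1-1/\gamma)}
\]
under (G) and (A), and $\Lambda=T$ under (U). The latter is immediate. For the former, consider consecutive loops with the same penalty. Their values $|z_k|$ decrease geometrically with ratio at most $\theta$, except possibly the last. They therefore add at most $2Z/(1-\theta)$ to $|u|$, after which $u$ is divided by $\gamma$. Summing the resulting geometric series proves the claim.

Let $T\ge1$ be the integer part of the horizon in part 1, so that $20\Lambda T\sigma^2\le1$. We show by induction on $t\le T$ that
\[
|p^t-1|\le4\Lambda\sigma^2t,\qquad0.67\sigma\le r^t\le1.3\sigma.
\]
Before iteration $t$, the hypothesis gives $|p-1|\le1/5$. Since $z^+$ is a convex combination of $z$ and $-r^+$, we may take $Z=2\sigma$. Then $|q|\le2\Lambda\sigma$. By \eqref{eq:scalar}, $|p^+-p|\le4\Lambda\sigma^2$ and $|r^+-\sigma\chi p|\le\sigma/10$. As $\chi>0.97$, the induction is complete. Since $0.67>1/2$, part 1 follows.

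For a variable inner penalty, put $\vartheta=\beta_k/\rho\le1$ and pass also to a subsequence on which each $\vartheta$ converges. The only changes are $q=\vartheta u-(1-\vartheta)z$ and $z^+=(\vartheta z-r^+)/(1+\vartheta)$. The bounds on $|z|$ and $|q|$, and hence the conclusion, are the same.

\emph{Step 4: the upper bound.} In the first loop $u=0$. The recursion \eqref{eq:lin} satisfies \eqref{eq:desc} with $E=\frac12\|r\|^2+\frac12\|r+z\|^2$. Taking $\xi^0=\Pi0$ gives $E^0=\|\Pi0\|^2$. Let
\[
\Delta=\|\eta^+-\eta\|^2+\|z^+-z\|^2.
\]
The projection residual
\[
\eta-\tfrac12z-\xi^+=-(\eta^+-\eta)-\tfrac12r^++\tfrac34(z^+-z)
\]
is orthogonal to $U$.

By Lemma \ref{lem:basic}, $U\cap V$ consists of the constants and $\mathcal A\cap V\ne\emptyset$. Choose $\hat\xi\in\mathcal A\cap V$ with $\xi^+-\hat\xi\perp\one$. The number $\sigma$ is the sine of the least angle between $U\cap\one^\perp$ and $V\cap\one^\perp$, which is symmetric in the two spaces. Hence $\|\xi^+-\hat\xi\|\le\|r^+\|/\sigma$. Pairing the residual with $\xi^+-\hat\xi\in U$ gives
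\[
\tfrac12\|r^+\|^2\le\tfrac54\sqrt\Delta\,\|r^+\|/\sigma.
\]
Also $r^++z^+=-(z^+-z)/2$. Therefore $E^+\le4\Delta/\sigma^2$, and \eqref{eq:desc} gives $E^+\le E/(1+\sigma^2/4)\le e^{-\sigma^2/5}E$. At the stated $t$ we obtain $\|r^t\|\le\sqrt{2E^t}\le\delta\|\Pi0\|/\sqrt2$. This proves part 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\begin{proof}
\emph{Step 1: nearly consistent points are far from flat.} Let $x\in\X$, so that $\|g\|\le\sqrt2\,\tau/20\le\tau/14$. From \eqref{eq:cur}, $|v_i|\ge0.9$ and $\tau\|f\|_\infty\le0.9\mu$,
\[
\|KAx-\tau f\|\le\mu\big(\|\bar x-\one\|+\|r\|\big)+0.08\tau.
\]
On the other hand, $KAx=S(\bar x-\one)+Kr$. Pairing with $\phi$ and using \eqref{eq:pattern} gives
\[
\tau/2\le2\mu\|\bar x-\one\|+4D\|r\|+0.08\tau.
\]
Consequently,
\begin{equation}\label{eq:far}
\|r\|\le\frac\tau{20D}\quad\Longrightarrow\quad\|\bar x-\one\|\ge\frac\tau{10\mu}.
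\end{equation}

\emph{Step 2: bounds on the multipliers.} Put $H=\max\{\sqrt{2E},\|z+u\|\}$ and $H_0=\sqrt{2D}\,\tau$. Since
\[
z^++u=\tfrac13(z+u)+\tfrac23(u-r^+),
\]
\eqref{eq:desc} shows that $H$ does not increase within a loop. Let $H_k$ be its value at the start of loop $k$. Projection onto a box containing zero does not increase the norm, so
\begin{equation}\label{eq:u}
\|u_{k+1}\|\le\frac{\|u_k+z_k\|}\gamma\le\frac{H_k}\gamma,\qquad\|u_{k+1}\|\le\frac{\tau\hat M}{\gamma^k}.
\end{equation}
At the first loop and at each cold loop, \eqref{eq:flat} gives $H_k\le H_0+\|u_k\|$. If all loops are cold, it follows that $H_k\le H_0\gamma/(\gamma-1)$.

At a warm start, $c(x)/\beta_k$ does not increase and only $u$ changes in the other terms. Hence $H_{k+1}\le H_k+\|u_k\|+\|u_{k+1}\|$. By \eqref{eq:u} and induction, $H_k\le H_0(1+2/\gamma)^{k-1}$. Thus
\[
\|u_{k+1}\|\le H_0\min\{(1+2/\gamma)^k,\ (1+\hat M)\gamma^{-k}\}.
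\]
The two geometric sequences cross at the value $(1+\hat M)^\alpha$. Summing on each side of the crossing gives $\sum_k\|u_k\|\le C'_\gamma H_0(1+\hat M)^\alpha$.

Also, \eqref{eq:z} gives $\|z\|\le\Theta_t\tau$ up to iteration $t$. By \eqref{eq:u}, the loops begun by then have $\|u_k\|\le\Theta_t\tau/(\gamma-1)$. Use this bound for the first $1+\lceil\log_\gamma(1+\hat M)\rceil$ loops, and the last bound in \eqref{eq:u} afterwards. Over the loops begun by iteration $t$, this gives
\[
\textstyle\sum_k\|u_k\|\le C'_\gamma H_0\Theta_t(1+\ln(1+\hat M)),
\]
after enlarging $C'_\gamma$ if necessary.

\emph{Step 3: the distance travelled.} Let $\Sigma$ be the sum of $\|J(\bar x^+-\bar x)\|^2$ since the last flat start. By \eqref{eq:desc}, $\sqrt{2E+2\Sigma}$ does not increase within a loop. At a warm start it increases by at most $\|u_{k+1}-u_k\|$, by the triangle inequality. So at iteration $t$ it is at most $H_0\gamma/(\gamma-1)$ in the cold case, and at most $H_0+2\sum_k\|u_k\|$ in the warm case. With $C_\gamma=1+2C'_\gamma$, both cases give $\Sigma\le\Psi^2D\tau^2$. By \eqref{eq:far}, \eqref{eq:J} and Cauchy--Schwarz,
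\[
\frac{\tau^2}{50\mu^2}\le\|J(\bar x^t-\one)\|^2\le t\,\Sigma\le t\,\Psi^2D\tau^2.
\]
This is \eqref{eq:finite}.
\end{proof}

For the fourth comment after the theorem, $S=Y$ is a unit complex multiple of the mesh Laplacian $L$. Its normalized cosine eigenvectors, indexed by $k\in\{0,\dots,\sqrt n-1\}^2$, have entries at most $2/\sqrt n$ in modulus. Their eigenvalues lie between $4\|k\|^2/n$ and $\pi^2\|k\|^2/n$, so $\mu=\Theta(1/n)$. Choosing such an eigenvector in Lemma \ref{lem:pattern} gives $\|\phi\|_\infty\le3/\sqrt n$ and $\|f\|_\infty=\Theta(n^{-1/2})$. In the formula
\[
L^\dagger=\int_0^\infty(e^{-sL}-\one\one^*/n)\,ds,
\]
the integrand has $\ell_\infty$ operator norm at most $\min\{2,\,4\sum_{k\ne0}e^{-4s\|k\|^2/n}\}$. Splitting the integral at $s=n$ gives $\zeta=\mathcal O(n)$. Hence $\tau_0=\Theta(n^{-1/2})$.

\subsection{Proof of Theorem \ref{thm:planar}}
\begin{proof}
By Lemma \ref{lem:basic}, it suffices to estimate $\nu$.

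1) We use two facts from \cite{ST}. First, by the Koebe--Andreev--Thurston theorem, the vertices of a planar graph can be represented by caps on the unit sphere with disjoint interiors, so that adjacent vertices have tangent caps. Second, for any finite family of caps such that no point lies in half or more of them, a M\"obius transformation makes the centroid of the centers of the image caps equal to the origin.

If $d\ge5$, apply the second fact to the caps of $\Gamma$, and transform all caps. Let cap $i$ have center $o_i$ on the sphere and chordal radius $\varrho_i$. Its area is $\pi\varrho_i^2$, so $\sum_i\varrho_i^2\le4$. Therefore
\[
\sum_{ij\in\mathcal E}|a_{ij}|\|o_i-o_j\|^2\le2D\sum_i\varrho_i^2\le8D.
\]
The three coordinate functions of $o$ have mean zero on $\Gamma$, and their squared norms on $\Gamma$ add up to $d$. Hence $\nu\le8D/d$. If $d\le4$, the centered indicator of one boundary bus gives $\nu\le2D\le8D/d$.

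If there are crossings, perturb the drawing so that only two lines meet at each, and insert a vertex there. Give each segment the weight $|a_{ij}|$ of its line. The new graph is planar with weighted degrees at most $4D$. By Cauchy--Schwarz, $Q$ is at most $\kappa+1$ times the new quadratic form. Hence $\nu\le32(\kappa+1)D/d$.

2) By the grid isoperimetric inequality \cite{BL}, at least $\min\{2\sqrt s,\sqrt n\}\ge\sqrt s$ lines leave any set of $s\le n/2$ buses. Thus $4d\ge\sum_l\sqrt{|\mathcal R_l|}\ge n/\sqrt b$, and part 1 gives the upper bound.

For squares of side $\ell=\sqrt{n/R}$, each boundary bus $i$ is an end of a row or column segment $\mathcal S$ of $\ell$ buses in its square. Along it,
\[
|v_i|^2\le\frac2\ell\sum_{j\in\mathcal S}|v_j|^2+2\ell\,Q_{\mathcal S}(v),
\]
where $Q_{\mathcal S}$ is the part of $Q$ on the segment. Each bus and line is used at most four times, so $\|v_\Gamma\|^2\le8\|v\|^2/\ell+8\ell Q(v)$. If $v$ has mean zero on $\mathcal N$, the spectral gap of the mesh gives $\|v\|^2\le nQ(v)/4$. Hence $\|v_\Gamma\|^2\le10(n/\ell)Q(v)$. Centering on $\Gamma$ only decreases the left side, so $\nu\ge1/(10\sqrt{nR})$. For these partitions $d=\Theta(\sqrt{nR})$.

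3) Take $v_i=i$, so that $Q(v)\le Dn$. The buses $kn/R$ with $1\le k<R$ belong to $\Gamma$. Their squared deviations from any constant add up to at least
\[
\frac{n^2}{R^2}\cdot\frac{R(R-1)(R-2)}{12}\ge\frac{n^2R}{54}.
\]
Hence $\nu\le54D/(nR)$.
\end{proof}

\end{document}
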